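# Reordering Buffers with Metric Switching Costs: A Tight Doubly Logarithmic Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study offline Reordering Buffer Management when the cost of switching between two colors is their distance in an arbitrary metric. Let $n$ be the number of elements, $k$ the buffer size and $\gamma$ the ratio of the largest to the smallest distance.

We give a randomized $O(\log\log\min\{n,k\gamma\})$-approximation that uses no extra buffer space. The previous guarantees were logarithmic. We also show that this ratio is optimal up to a constant factor, unless NP has randomized quasi-polynomial time algorithms. The algorithm repeatedly rounds conditional knapsack covering inequalities, making progress on all buffer constraints at once.

## 1 Introduction

A buffer lets a system postpone some requests in order to process similar ones together. The Reordering Buffer Management problem [23] models this. Colored elements arrive one at a time, at most $k$ of them may be kept waiting, and each change of color in the output has a cost. The goal is to find a cheapest output order.

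When every change costs the same, a constant approximation is known [2]. When the cost depends only on the new color, Im and Moseley obtained the ratio $O(\log\log k\gamma)$ [16], where $\gamma$ is the spread of the costs. They then improved it to $O(\log\log\log k\gamma)$ using variants of knapsack covering inequalities [17].

In many applications the cost depends on both colors. For example, a disk arm pays for the distance it travels. The standard model for this places the colors in a metric space [12], and the weighted problem is essentially the case of a star. For general metrics, the best guarantees we know of in the literature are logarithmic, even offline and with a constant factor more buffer [5,12,20]. The known hardness is the constant inherited from the traveling salesman problem.

**Results:** We determine the approximability for general metrics up to a constant factor. Our first result gives every metric the guarantee that [16] gave stars. Iterated logarithms are taken to be at least 1.

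**Theorem 1.** *For metric switching costs, there is a randomized algorithm that runs in expected polynomial time, uses a buffer of size $k$, and always has cost $O(\log\log\min\{n,k\gamma\})$ times the optimum.*

Our second result shows that the further improvement of [17] does not extend to general metrics, even with a much larger buffer.

**Theorem 2.** *The following hold for shortest path metrics of unweighted graphs, against the optimum with a buffer of size $k$.*

*(a) For every constant $\rho$ there is an $\epsilon>0$ such that, unless $\mathrm{P}=\mathrm{NP}$, no deterministic polynomial time algorithm has ratio $\rho$, even with a buffer of size $k^{1+\epsilon}$.*

*(b) There is an $\epsilon>0$ such that, unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}})$, no randomized polynomial time algorithm has ratio $\epsilon\log\log(nk\gamma)$, even with a buffer of size $2^{(\log k)^\epsilon}k$.*

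We do not improve the ratio of [17] for stars.

**Related Work:** Englert, Räcke and Westermann [12] gave an $O(\log^2k\log|X|)$-competitive algorithm for a metric space $X$. Kohler and Räcke [20] obtained $O(\log\gamma+\min\{\log|X|,\log k\})$. Offline, Barman, Chawla and Umboh [5] used a buffer of size $4k+1$ to get ratio 9 on trees and a logarithmic ratio in general. Such results do not directly give true approximations, since shrinking the buffer by a constant factor can cost a logarithmic factor even on a line [5,7]. For the evenly spaced line there is a quasi-polynomial time constant approximation [19].

The closest work in technique, besides [17], is the doubly logarithmic approximation of Bosman and Olver [9] for inventory routing. That problem has time windows but no shared capacity.

**Organization:** Section 2 gives the model, the tools we use and two reductions. Section 3 outlines the algorithm, Section 4 defines it, and Section 5 proves Theorem 1. Section 6 proves Theorem 2.

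## 2 Preliminaries

Element $i\in[n]$ arrives at time $i$. Its color $c_i$ is a point of a metric space $(X,d)$ whose nonzero distances lie in $[1,\gamma]$. After each arrival, any elements present may be output, and the others *wait*. At most $k\ge1$ elements may wait after each time, and none after time $n$. (Counting the arriving element, as in [17], shifts $k$ by one.) The cost is the total distance between consecutive outputs, and $\mathrm{OPT}_k$ is its minimum. We assume that at least two colors occur.

We view a schedule as the walk of a server. By the triangle inequality, superfluous visits can be removed without increasing the cost.

We use five standard facts. The algorithms in them run in polynomial time.

- **(F1)** The shortest closed walk from a given point that visits a given number of specified elements can be approximated within a constant [14].
- **(F2)** Given prizes on points, the largest prize on a walk with a given start and length bound can be approximated within a constant [8].
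- **(F3)** Let $x$ assign capacities to pairs of points, let $d(x)=\sum_e d_ex_e$, and fix a root. One can sample a tree containing the root, of expected length at most $2d(x)$, that contains each point with probability at least the minimum of 1 and its connectivity to the root [3,22]. The points of connectivity at least 1 are joined to the root by a tree of length at most $2d(x)$ [15].
- **(F4)** In any ordering of $n$ points, the distances from each point to its nearest predecessor sum to $O(\log n)$ times the length of a minimum Steiner tree [18].
- **(F5)** A fractional cover of points by intervals can be made integral without increasing its cost.

**Variants of Knapsack Covering Inequalities:** Suppose that a solution must output $D$ elements outside a set $E'$, unless it pays for an exemption. Let $z$ indicate the exemption, and let $x_b$ indicate the output of a set $S_b$. Then
$$\sum_b\min\{|S_b\setminus E'|,D\}\,x_b\ \ge\ D(1-z).\tag{1}$$
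For $z=0$ this is a knapsack covering inequality [10]. The conditional right-hand side follows [17], where $z$ is the total height of a set of excluded color blocks. Here $E'$ will consist of the elements that our current solution has already output. The exemption will be to process a stretch of the input using less space.

**Useful Lemmas and Observations:** The first lemma reduces Theorem 1 to a bound in terms of $n$.

**Lemma 1.** *An $O(\log\log n)$-approximation implies an $O(\log\log k\gamma)$-approximation.*

*Proof.* Shorten every run of more than $k+1$ equal colors to length $k+1$. This does not increase the optimum. During such a run, every schedule outputs one of its elements. The deleted elements can be reinserted and output at that moment for free.

Now any $(k+1)(k+2)$ consecutive elements include $k+1$ that differ from any given color, so they force a move. Cut the input into pieces of length $(k+1)(k+2)\lceil(k+1)\gamma\rceil$. The optimum pays at least $(k+1)\gamma$ during each full piece. This covers emptying the buffer at its end and moving to the start of the next piece. So solving the pieces separately loses a factor of 2. ∎

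As in [1,17], we will compare against a slightly smaller buffer. Let $h=\lceil\log_2n\rceil$.

**Lemma 2.** *For every integer $0\le\Delta\le k/(1152h^2)$, we have $\mathrm{OPT}_{k-\Delta}\le51\,\mathrm{OPT}_k$.*

*Proof.* Assume $\Delta\ge1$ and fix an optimal walk, of length $Z$. Suppose that element $i$ arrives when the server has traveled $\alpha_i$, and is output when it has traveled $\alpha_i+\ell_i$. At most $k+1$ elements are ever present, so $\sum_i\ell_i\le2kZ$. Output every element with $\ell_i\le Z/n$ on arrival by a round trip. This costs at most $2Z$.

Group the other elements by the pair $(L,q)$ such that
$$L\in\{Z/2,\dots,Z/2^h\},\qquad L<\ell_i\le2L,\qquad qL\le\alpha_i<(q+1)L.$$
The members of a group are present simultaneously, so there are at most $2k$ of them. At any time, at most $3h$ groups have waiting members.

Let $P=48h\Delta$. Cut each group, in order of arrival, into *packs* of size $P$ and a remainder. When the last member of a pack arrives, a detour of length at most $6L$ outputs the pack. From then on, the pack *covers* the times after which at least $\Delta$ of its members wait. These times form an interval.

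Suppose that more than $k-\Delta\ge k/2$ elements wait after time $t$. At most $3hP\le k/8$ of them lie outside fully arrived packs. At most $3h(2k/P)\Delta=k/8$ lie in fully arrived packs that do not cover $t$. So at least $k/(4P)$ packs cover $t$.

Weight $4P/k$ on each pack therefore covers all such times, at cost at most $(24/k)\sum_i\ell_i\le48Z$. Apply (F5) and make the chosen detours. ∎

## 3 Algorithm and Analysis Overview

We cut the input into windows of $\Theta(k)$ elements. During a window, the buffer is shared by elements of that window and by old elements from earlier windows. We treat the two kinds separately.

Elements of the current window are handled by a dynamic program that repeatedly halves the window. Each level adds a constant times the optimum. By Lemma 2 we can stop at intervals of length $k/\mathrm{polylog}\,n$, so there are $O(\log\log n)$ levels.

Old elements are output by tours made between windows. The tours start from anchor points, an idea used for trees in [5]. Boosted sampling, in the spirit of [9], first reduces the number of old elements to at most $2k$. We then halve the largest violation of the buffer constraint $O(\log\log n)$ times. The main lemma is that one halving, at all times simultaneously, costs only a constant times the optimum.

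It remains to divide the space between the two kinds. Choosing the division anew in each halving could multiply the two $\log\log n$ losses. We instead fix a division and attempt all the halvings. If one is too expensive, inequality (1) gives a weighted set of windows, in at least half of which the optimum gives old elements more space than we do. We shift space accordingly and restart. The losses then add.

## 4 Algorithm

Let $\delta=\lfloor k/(2304h^2)\rfloor$ and $k'=k-2\delta$. If $n\le2k'$, two traveling salesman tours give a constant approximation. Otherwise cut the input into windows $W_1,\dots,W_N$ with lengths between $2k'+1$ and $4k'+1$.

For an interval $I$, let $M(I,\kappa,z)$ be the length of the closed walk from $z$, found by (F1), that visits all but at most $\kappa$ elements of $I$. The *anchor* $v_t$ is a point $z$ minimizing $M(W_t,k',z)$. Set $v_{N+1}=v_N$.

*Break* $t$ occurs just before $W_t$, and break $N+1$ occurs at the end. A *tour* at break $t$ is a closed walk from $v_t$. For $i\in W_t$ let $a_i=t+1$. Tours may output $i$ from break $a_i$ on. Given a family of tours, let $e_i$ be the first break at which one outputs $i$. We say that $i$ is *old at $t$* if $a_i\le t<e_i$.

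**Algorithm:**

**Step (i): schedules inside windows.** Halve each window recursively until the lengths are at most $\max\{\delta,1\}$. For each resulting interval $I$, each $0\le r\le k'$ and all points $u,v$, compute a value $G(I,r,u,v)$ as follows.

At a leaf with $|I|\le r+\delta$, the value is $d(u,v)$. At any other leaf we have $I=\{i\}$ and $r=\delta=0$, and the value is $d(u,c_i)+d(c_i,v)$. For an interval with halves $I_1,I_2$, set
$$G(I,r,u,v)=\min_{z,\ 0\le\kappa\le r}\big[G(I_1,r,u,z)+M(I_1,\kappa,z)+G(I_2,r-\kappa,z,v)\big].$$
For $0\le\kappa\le k'$, define the nondecreasing function
$$g_t(\kappa)=\min_{u,v,\ r\le k'-\kappa}\big[d(v_t,u)+G(W_t,r,u,v)+d(v,v_t)\big].$$

**Step (ii): initial tours.** Use Lemma 5 to find tours that output every element and leave at most $2k'$ old elements at every break. Give each window a budget $B_t=g_t(0)$. Throughout, $\kappa_t$ is the largest $\kappa$ with $g_t(\kappa)\le B_t$.

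**Step (iii): halving.** Start from the initial tours. The *excess* at $t\in[N]$ is the number of old elements minus $\kappa_t$. Let $D$ run through the powers of two, from the largest one at most $2k'$ down to the largest one at most $\delta+1$. For each $D$, perform 30 rounds.

In a round, let $T$ be the set of breaks with excess at least $D$. A *batch* $b$ is a tour of length $c_b$ at a break $s_b$, together with a nonempty set $S_b$ of at most $D$ elements that it may output. Let $S_b(t)=\{i\in S_b:e_i>t\}$ if $s_b\le t$, and $S_b(t)=\emptyset$ otherwise. Consider the constraints
$$\sum_b|S_b(t)|x_b\ge D/2\quad(t\in T),\qquad\sum_{b:\,i\in S_b}x_b\le1\quad(i\in[n]),\qquad x\ge0.\tag{2}$$
Lemma 6 returns either a cheap solution of (2) or a vector $\lambda$. In the first case, round the solution by Lemma 8 and add the resulting tours. In the second case, go to Step (iv). When all rounds are complete, go to Step (v).

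**Step (iv): shifting space.** Set $\lambda_t=0$ wherever $\kappa_t=k'$. Raise each $B_t$ at rate $\lambda_t$ until some $\kappa_t$ increases. Discard the tours added in Step (iii), and restart that step.

**Step (v): output.** Visit the anchors in order. At $v_t$, make the tours of break $t$. Then, if $t\le N$, process $W_t$ with the walk that defines $g_t(\kappa_t)$.

Lemma 6 needs an estimate $Z$ of the optimum. We try every power of two from 1 to $O(n\gamma)$ and return the cheapest schedule. We abandon an estimate if $\lambda$ becomes zero in Step (iv).

## 5 Analysis

Fix an optimal schedule for buffer size $k'$, and call its cost $\mathrm{OPT}'$. By Lemma 2, $\mathrm{OPT}'=O(\mathrm{OPT}_k)$. Let $\ell(I)$ be the distance it travels during the times in $I$. Let $\kappa_t^*$ be the number of elements of earlier windows that still wait in this schedule at the end of $W_t$.

We first check feasibility, and then bound the cost of each step.

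**Lemma 3.** *The schedule of Step (v) uses a buffer of size at most $k$.*

*Proof.* By induction, the walk defining $G(I,r,u,v)$ leaves at most $r+\delta$ elements of $I$ waiting after every time in $I$. Indeed, during $I_2$ at most $\kappa$ elements of $I_1$ and at most $r-\kappa+\delta$ elements of $I_2$ wait.

When the rounds for $D$ begin, every excess is below $2D$. By Lemma 8, each round lowers every excess that is at least $D$ by at least $D/30$. So afterwards every excess is below $D$, and the final excesses are at most $\delta$. During $W_t$, at most $(\kappa_t+\delta)+(k'-\kappa_t+\delta)=k$ elements therefore wait. ∎

**Lemma 4.** *The path through the anchors has length $O(\mathrm{OPT}')$, and $\sum_tg_t(\kappa_t^*)=O(\log\log n)\mathrm{OPT}'$. Moreover, there are reference tours, of total length $Z^*=O(\mathrm{OPT}')$, that output each element once and leave $\kappa_t^*$ old elements at each break $t\le N$.*

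*Proof.* During $W_t$, the optimum outputs all but at most $k'$ of the elements of $W_t$. Hence $M(W_t,k',v_t)=O(\ell(W_t))$. Since $|W_t|>2k'$, these two walks share an element. So $v_t$ is within $O(\ell(W_t))$ of every position of the optimum during $W_t$, including its starting position. This bounds the anchor path.

The reference tour at break $t$ retraces the optimum's walk during $W_{t-1}$ and $W_t$, where these exist. If the optimum outputs an element of $W_s$ during $W_t$, assign that element to break $\max\{s+1,t\}$. These tours have the stated properties.

Suppose that the optimum goes from $u$ to $v$ during $I$, and that at most $r$ elements of $I$ wait after each time of $I$. We claim that $G(I,r,u,v)\le(1+O(j))\ell(I)$, where $j$ is the recursion depth below $I$. This holds at leaves.

Otherwise, let $z$ be the optimum's position between $I_1$ and $I_2$. Let $\kappa$ count the elements of $I_1$ that wait at the end of $I$. The other elements of $I_1$ lie on the optimum's walk during $I$, so $M(I_1,\kappa,z)=O(\ell(I))$. At most $r-\kappa$ elements of $I_2$ wait during $I_2$. The claim follows by induction.

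Apply the claim to $W_t$ with $r=k'-\kappa_t^*$. The depth is $O(\log(k/(\delta+1))+1)=O(\log\log n)$. ∎

**Lemma 5.** *In expected polynomial time we can find tours of total length $O(\log\log n)\mathrm{OPT}'$ that output every element and leave at most $2k'$ old elements at each break.*

*Proof.* We solve a linear program with capacities $x^t$ for each break and variables $y_{it}\ge0$ for $t\ge a_i$. It minimizes $\sum_td(x^t)$ subject to the following constraints.

- For every $i$, $\sum_ty_{it}=1$.
- For every $t$, $\sum_{i:a_i\le t}\sum_{s>t}y_{is}\le k'$.
- Every cut separating $c_i$ from $v_t$ has $x^t$-capacity at least $y_{it}$.

Its value is at most $Z^*$. Let $f_i$ be the first $t$ with $\sum_{s\le t}y_{is}\ge1/2$. For each $t$, at most $2k'$ elements satisfy $a_i\le t<f_i$. So it suffices to output each $i$ at a break in $[a_i,f_i]$.

Build a balanced binary search tree on the breaks. Assign $i$ to the highest node whose key $m$ lies in $[a_i,f_i]$. One of $[a_i,m]$ and $[m,f_i]$ carries $y_i$-mass at least $1/4$. Call it $J_i$.

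Group the elements by their node and by the side chosen. Within a group the intervals $J_i$ are nested. Order the group by increasing interval, with $v_m$ placed first, and let $\rho_i$ be the distance from $c_i$ to its nearest predecessor.

Let $I$ be the range of breaks in the node's subtree. The capacities $4\sum_{t\in I}x^t$, together with the anchor path over $I$, give every member of the group connectivity at least 1 to $v_m$. Nodes of equal depth have disjoint ranges. Thus (F3) and (F4) give $\sum_i\rho_i=O(\log^2n)\mathrm{OPT}'$.

At each break, sample $\alpha$ independent trees by (F3) and double them into tours. Element $i$ is missed by all tours in $J_i$ with probability at most $e^{-\alpha/4}$.

Process the missed elements of each group in order. The nearest predecessor of $i$ is already visited at a break in $J_i$, so a detour of length $2\rho_i$ outputs $i$ in time. The expected total length is $O(\alpha+e^{-\alpha/4}\log^2n)\mathrm{OPT}'$. Take $\alpha=\Theta(\log\log n)$, and repeat until the length is at most twice its explicit bound in terms of $x$ and $\rho$. ∎

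From now on, consider an estimate with $Z^*\le Z=O(\mathrm{OPT}')$. The next proof uses approximate separation as in [11].

**Lemma 6.** *In polynomial time we can find either a solution of (2) with $\sum_bc_bx_b=O(Z)$, or a nonzero vector $\lambda\ge0$ that has at least half of its weight on breaks with $\kappa_t^*>\kappa_t$.*

*Proof.* Consider the following system in $\lambda,\pi\ge0$, where $\lambda$ is supported on $T$:
$$\frac D2\lambda(T)-\sum_i\pi_i\ge Z,\qquad p_b:=\sum_t\lambda_t|S_b(t)|-\pi(S_b)\le c_b\quad\text{for all }b.\tag{3}$$

We first show that a solution of (3) gives the second outcome. Let $T_0=\{t\in T:\kappa_t^*\le\kappa_t\}$. For $t\in T_0$, the reference tours output at least $D$ of our old elements by break $t$.

In each reference tour, keep only the $D$ elements with the largest $e_i$, or all of them if there are fewer. This gives disjoint batches with $\sum_b|S_b(t)|\ge D$ for $t\in T_0$, which is inequality (1). Summing their constraints gives
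$$D\lambda(T_0)-\sum_i\pi_i\le Z^*\le\frac D2\lambda(T)-\sum_i\pi_i.$$
Hence $\lambda(T_0)\le\lambda(T)/2$. Also $\lambda\ne0$, because $Z>0$.

Next we show that if some batch has $p_b>c_b$, then we can find one with $p_b>c_b/C_0$, for a constant $C_0$. Try every break $s$, and give each element with $a_i\le s$ the prize $\max\{0,\lambda([s,e_i))-\pi_i\}$. Batches of length zero are checked directly.

Otherwise, guess a power of two $L$ with $L/2<c_b\le L$. Attach each element to its color by a new edge of length $L/D$, and apply (F2) from $v_s$ with length bound $3L$. The violating batch fits this bound, so the walk found has prize $\Omega(L)$. It visits at most $3D$ elements. Its best $D$ elements of positive prize form a batch of prize $\Omega(L)$ and length at most $6L$.

Run the ellipsoid method on the first constraint of (3) and the constraints $p_b\le c_b/C_0$, using this procedure for separation. If it reaches a point where no violation is found, that point solves (3). Otherwise, polynomially many batches certify infeasibility. By linear programming duality, they support a solution of (2) of cost at most $C_0Z$. ∎

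The budgets are bounded by a local ratio argument, as in [4].

**Lemma 7.** *Step (iv) runs at most $Nk'$ times, and at the end $\sum_tg_t(\kappa_t)\le2\sum_tg_t(\kappa_t^*)$.*

*Proof.* A break with $\kappa_t=k'$ does not have $\kappa_t^*>\kappa_t$. So zeroing these coordinates preserves the guarantee of Lemma 6, and this estimate $Z$ is never abandoned. Each execution increases some $\kappa_t$, which bounds their number.

At least half of every budget increase goes to windows with $\kappa_t<\kappa_t^*$. While this inequality holds, $B_t\le g_t(\kappa_t^*)$. The total increase is therefore at most $2\sum_t(g_t(\kappa_t^*)-g_t(0))$. Finally, $g_t(\kappa_t)\le B_t$. ∎

We come to the main lemma. Independent sampling gives progress at each break only with constant probability. We repair the failures in a way that uses each batch with small probability, in the spirit of quasi-uniform sampling [25]. The added difficulty is that batches overlap, while only distinct elements count.

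**Lemma 8.** *Given a solution $x$ of (2), we can find in expected polynomial time batches of total length $O(\sum_bc_bx_b)$ that lower the number of old elements by at least $D/30$ at every $t\in T$.*

*Proof.* The values $e_i$ stay fixed during this proof. Let $U(t)$ be the union of the sets $S_b(t)$ over the batches chosen so far. We must achieve $|U(t)|\ge D/30$.

For $0\le j\le\log_2D$, put $p_j=D/2^j$ and $\theta_j=2^{j/2}/100$. A *part* of class $j$ is a pair $r=(b,j)$ for which the interval
$$I_r=\{t:p_j\le|S_b(t)|<2p_j\}$$
is nonempty. Its weight is $x_r=x_b\le1$. Its set $S_r$ consists of $p_j$ elements of $S_b$ with the largest $e_i$, so $S_r\subseteq S_b(t)$ for $t\in I_r$.

The parts whose intervals contain $t$ come from distinct batches. For $t\in T$, constraint (2) therefore gives
$$\sum_{r:\,t\in I_r}x_r|S_r|\ge D/4,\qquad\sum_{r:\,t\in I_r}x_r|S_r\cap U(t)|\le|U(t)|.\tag{4}$$

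*Sampling.* In order of $s_b$, choose each batch independently with probability $x_b$. Let $X_r$ indicate that the batch of $r$ is chosen. Let $f_r$ be the fraction of $S_r$ that lies in no earlier chosen batch. For a fixed family $A$ of parts of one class, define
$$\mathrm{def}(A)=\sum_{r\in A}(x_r/2-X_r)f_r.$$
The value $f_r$ is determined before $X_r$ is drawn, and $1-e^{-f}\ge f/2$ on $[0,1]$. So each factor $\exp((x_r/2-X_r)f_r)$ has conditional expectation at most 1. It follows that
$$\Pr[\mathrm{def}(A)>\theta]\le e^{-\theta}.\tag{5}$$

*Marking.* Order each class by decreasing interval length, breaking ties in a fixed way. For a part $r$ of class $j$ and $t\in I_r$, let $A(r,t)$ consist of the parts of that class, up to and including $r$, whose intervals contain $t$. *Mark* $r$ if some $A(r,t)$ has weight at most $2^{j+1}$ and deficit greater than $\theta_j$.

Every interval in $A(r,t)$ contains an endpoint of $I_r$. Among the parts up to $r$, list those containing the left endpoint by decreasing right end. List the remaining ones containing the right endpoint by increasing left end. Every $A(r,t)$ is the union of a prefix of each list.

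So if $r$ is marked, some prefix $P$ of weight at most $2^{j+1}$ has deficit above $\theta_j/2$. The shortest prefix of weight at least $\lfloor x(P)\rfloor$ then has deficit above $(\theta_j-1)/2$. Each list has at most $2^{j+1}+1$ prefixes of this form. By (5), $r$ is marked with probability at most
$$q_j=2(2^{j+1}+1)e^{(1-\theta_j)/2}.$$

*Repair.* Call a marked part $r$ *useful at $t\in I_r$* if $|S_r\setminus U(t)|\ge|S_r|/2$. The set $S_r\cap U(t)$ grows with $t$ on $I_r$, so the times at which $r$ is useful form an interval.

For each class $j$, repeat the following $2^{j+1}$ times. Take the breaks at which the useful parts of class $j$ have weight at least $\theta_j$. Cover these breaks by useful intervals using (F5), and choose the corresponding batches.

One repetition costs at most $\theta_j^{-1}\sum c_bx_b$, summed over the marked parts of class $j$. The expected cost of sampling and repair is thus at most
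$$\Big(1+\sum_j2^{j+1}q_j/\theta_j\Big)\sum_bc_bx_b=O\Big(\sum_bc_bx_b\Big).$$
We repeat the whole experiment until its cost is at most twice this bound.

*Progress.* We show that every outcome succeeds. Fix $t\in T$ and let $U$ be the final set $U(t)$. A repetition for class $j$ that covers $t$ adds at least $p_j/2$ elements to $U(t)$. So either $|U|\ge D$ and we are done, or in every class $j$ the parts useful at $t$ end with weight below $\theta_j$.

List the parts of class $j$ containing $t$ in their order. Let $C_j$ be the longest prefix of weight at most $2^{j+1}$. If it is not the whole list, its weight is at least $2^j$. In either case, (4) gives $\sum_jp_jx(C_j)\ge D/4$.

Let $A_j$ be the longest prefix of $C_j$ with deficit at most $\theta_j$. The elements of $S_r$ not counted by $f_r$ lie in $U$, so
$$p_jx(A_j)\le2p_j\theta_j+2\sum_{r\in A_j}X_rf_r|S_r|+\sum_{r\in A_j}x_r|S_r\cap U|.$$
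Every part in $C_j\setminus A_j$ is marked. Separating the useful ones from the others gives
$$p_jx(C_j\setminus A_j)\le p_j\theta_j+2\sum_{r\in C_j\setminus A_j}x_r|S_r\cap U|.$$
The terms $X_rf_r|S_r|$ count disjoint subsets of $U$. Summing over $j$ and using (4),
$$D/4\le3\sum_jp_j\theta_j+4|U|\le0.11D+4|U|.$$
Hence $|U|\ge D/30$. ∎

*Proof of Theorem 1.* The schedule is feasible by Lemma 3. The last execution of Step (iii) has $O(\log\log n)$ rounds, and each costs $O(\mathrm{OPT}')$ by Lemmas 6 and 8. The anchor path, the initial tours and the walks inside windows cost $O(\log\log n)\mathrm{OPT}'$ by Lemmas 4, 5 and 7. For every estimate $Z$ there are at most $Nk'$ restarts, so the expected running time is polynomial. Lemmas 1 and 2 complete the proof. ∎

## 6 Hardness of Approximation

The notation in this section is independent of Sections 4 and 5.

Our graph is a union of long paths, called threads, that cross at many length scales. The crossings at each scale encode a set cover instance. If a given formula is satisfiable, one small family of threads visits the crossings of all scales. Otherwise, the server has to change threads frequently at each scale. We will show that it must do so on nearly disjoint parts of its walk for different scales.

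**The Gadget:** Let $P_1,\dots,P_D$ be partitions of a set $Y$. Classes of different partitions are counted separately. A *route* is a sequence $y_0,\dots,y_D$ such that $y_{p-1}$ and $y_p$ lie in one class of $P_p$ for each $p$. The route *uses* these classes. It is *closed* if $y_0=y_D$.

**Lemma 9.** *For every integer $C\ge2$ there are parameters $R,D,1/\eta\le2^{O(C)}$, with $D\ge8C/\eta$, for which the following holds. A 3SAT formula of size $\nu$ can be mapped, in time $\nu^{2^{O(C)}}$, to partitions $P_1,\dots,P_D$ of a set $Y$ into classes of size $R$ such that:*

*(a) If the formula is satisfiable, some map $\chi:Y\to\mathbb Z_R$ is bijective on every class.*

*(b) Otherwise, for every $S\subseteq Y$ with $|S|\le2C|Y|/R$, at least an $\eta$ fraction of the classes is used by no closed route starting in $S$.*

*The construction is randomized and succeeds with probability at least $2/3$. For fixed $C$ it can be made deterministic.*

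*Proof.* We combine the set cover reduction of [21] with the color symmetry used in [13], and then take a random lift.

It is NP-hard to distinguish 3-colorable 5-regular graphs from those in which every coloring violates a constant fraction of the edges [13]. Make a left and a right variable for each edge. Its labels are the six proper colorings of that edge. For every vertex and every ordered pair of incident edges, require the left variable of the first and the right variable of the second to agree on that vertex. These constraints split into 10 perfect matchings.

Suppose a labeling violates a fraction $\epsilon$ of the constraints. Color each vertex according to its right variable with the fewest disagreements there. This violates at most a $2\epsilon$ fraction of the edges, so the game has a constant gap.

Put $q=16C$. By parallel repetition [24], taking $r=O(\log C)$ copies reduces the value in the unsatisfiable case to at most $1/(4q^2)$. Each variable now has $R=6^r$ labels, and the constraints split into $10^r$ perfect matchings. A constraint on $(w,w')$ requires $\pi(a)=\pi'(a')$, where $\pi$ and $\pi'$ are $2^r$-to-one maps onto $[3]^r$.

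Choose a family of $2^{O(C)}$ random functions $\phi:[3]^r\to\{0,1\}$. By Chernoff and union bounds, the following holds with probability at least $9/10$. For any two disjoint sets of size at most $q$, at least a $2^{-2q-1}$ fraction of the functions is 1 on the first set and 0 on the second.

Let $Y_0$ be the set of variable-label pairs. Each matching and each $\phi$ define a partition of $Y_0$, with the classes
$$\{(w,a):\phi(\pi(a))=\sigma\}\ \cup\ \{(w',a'):\phi(\pi'(a'))\ne\sigma\}$$
for each constraint $(w,w')$ of the matching and each $\sigma\in\{0,1\}$. Each class has size $R$. Let $D_0$ be the number of these partitions.

In the satisfiable case, permute a proper coloring separately in each of the $r$ coordinates. This gives $R$ satisfying labelings that partition $Y_0$, and each meets every class exactly once.

In the unsatisfiable case, consider $S_0\subseteq Y_0$ of size at most $4C|Y_0|/R$. It gives each variable a list of labels. At most half of the constraints touch a list longer than $q$. At most a quarter have two short lists with intersecting projections, as choosing random labels from the lists shows. So $S_0$ misses at least a fraction $2^{-2q-4}$ of the classes. Call this fraction $6\eta$.

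Now repeat each partition $D_1=\lceil16R^2/\eta^2\rceil$ times. Put
$$D=D_0D_1,\qquad K=\lceil10R^{2D+1}/\eta\rceil,\qquad Y=Y_0\times[K].$$
For $p\le D$ and $j\le R$, choose an independent uniform permutation $g_{pj}$ of $[K]$. Replace each class $\{y^1,\dots,y^R\}$ of the $p$-th partition by the classes $\{(y^j,g_{pj}(\xi)):j\le R\}$ for $\xi\in[K]$. Property (a) is inherited.

Fix one original partition and sets $A_1,\dots,A_R\subseteq[K]$. Count the pairs $(p,\xi)$, over its repetitions $p$, with $g_{pj}(\xi)\in A_j$ for all $j$. A transposition in one permutation changes this count by at most 2. By Azuma's inequality, the fraction of such pairs is below $\prod_j(|A_j|/K)-\eta$ with probability at most
$$\exp(-\eta^2D_1K/(8R))\le e^{-2RK}.$$
With probability at least $9/10$, this happens for none of the $D_02^{RK}$ choices.

Given $S$ as in (b), put each $y\in Y_0$ into $S_0$ independently, with probability equal to the density of $S$ in $\{y\}\times[K]$. With probability at least $1/2$ we have $|S_0|\le4C|Y_0|/R$. So $S_0$ misses an expected fraction at least $3\eta$ of the original classes. By the previous paragraph, $S$ misses at least a $2\eta$ fraction of the new classes.

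It remains to count nonconstant closed routes. Along a route, the coordinate in $[K]$ is transformed by a product of permutations $g_{pj'}g_{pj}^{-1}$, one for each $p$. There are at most $R^{2D}$ index sequences. Each sequence with some $j\ne j'$ gives a uniform permutation, which has one fixed point in expectation.

With probability at least $9/10$, there are at most $10R^{2D}$ fixed points in total. Then there are at most $10R^{2D}|Y_0|$ nonconstant closed routes, and they use at most an $\eta$ fraction of the classes. This proves (b).

The three required events do not depend on the formula. For fixed $C$, suitable functions and permutations can therefore be fixed in advance. ∎

**The Instance:** Let $\beta\ge1$ be the permitted factor of extra buffer. Set
$$B=D+1,\quad w=\lceil32C/\eta\rceil,\quad m=6Bw^3,\quad L=B^m,\quad s_i=B^{m-i},$$
$$Q=8L,\qquad M=\lceil16\beta m/\eta\rceil.$$
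Greedily choose a code $u:Y\to\{\pm1\}^\lambda$, with $\lambda=O(\log|Y|)$, such that $\langle u(y),u(y')\rangle\le\lambda/2$ whenever $y\ne y'$.

Let $\Theta=Y\times\mathbb Z_Q^\lambda\times\mathbb Z_M$. A *thread* is a tuple $(\theta_1,\dots,\theta_{m+1})$, where $\theta_i=(y_i,z_i,\tau_i)\in\Theta$. We call $\tau_i$ a *tag*. For each thread, take a path with vertices at heights $0,\dots,L$. Identify all vertices of height 0 into a root.

Every height strictly between 0 and $L$ has a unique form $bs_{i-1}+ps_i$ with $1\le p\le D$. We say that it has *level* $i$ and lies in *block* $b$. The *position* of a thread in this block is $z_i+b\,u(y_i)\bmod Q$. At this height, identify the vertices of two threads if

- they agree on $\tau_i$ and on every $\theta_j$ with $j\ne i$,
- their positions agree, and
- their values $y_i$ lie in one class of $P_p$.

The resulting vertex is an *$i$-junction*, and it lies on $R$ threads. Parallel edges are kept, so every edge belongs to one thread. The colors are the vertices of this graph.

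Order $\Theta$ so that the tag cycles fastest. Order the threads lexicographically, with $\theta_{m+1}$ most significant. An *$i$-epoch* is a maximal run of threads with the same $\theta_{i+1},\dots,\theta_{m+1}$. Its tag is $\tau_{i+1}$, so the tags of successive $i$-epochs cycle modulo $M$. Each $i$-junction belongs to one $i$-epoch, and each $i$-epoch has $n_i=|\Theta|^iDB^{i-1}/R$ of them.

To form the input, go through the threads in order. Whenever an $i$-epoch begins, for $1\le i\le m$, append $n_m/n_i$ elements at each of its $i$-junctions. Set
$$k=m\,n_m,\qquad U=|\Theta|^{m+1}L/R.$$
The instance has size $(\nu\beta)^{2^{O(C)}}$, and the same bound holds for $k$ and $\gamma$.

**Lemma 10.** *If the formula is satisfiable, then $\mathrm{OPT}_k\le2U$.*

*Proof.* Select the threads with $\sum_{i\le m}\chi(y_i)=0$. They form a $1/R$ fraction of all threads, and every junction lies on one. Traverse each selected thread up and down when its turn comes. Every element is then output within its epoch, so at most $mn_m$ elements wait. ∎

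**Lemma 11.** *If the formula is unsatisfiable, every schedule with buffer size $\beta k$ costs more than $(C-1)U$.*

*Proof.* Suppose not. Join consecutive outputs by shortest paths, and connect both ends to the root. This gives a closed walk of length at most $CU$.

Cut the walk at every visit to a height divisible by $s_i$. A resulting piece is an *$i$-step* if its ends have different heights. Let $H_i$ be $s_i$ times the number of $i$-steps. Then $H_0\le\dots\le H_m\le CU$, so some $a$ satisfies
$$\Gamma:=H_{a+w}-H_a\le\frac{CUw}{m}=\frac{CU}{6Bw^2}.$$
From now on, all levels lie in $(a,a+w]$. For a part of the walk, let $\mu$ be $s_{a+w}$ times its number of $(a+w)$-steps.

An *$i$-pass* is a piece between consecutive visits to heights divisible by $s_{i-1}$. There are three kinds.

- It is *idle* if it contains no $i$-step.
- It is *straight* if it crosses its block in exactly $B$ $i$-steps.
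- It is *crooked* otherwise.

The $i$-steps of a crooked pass exceed what its displacement requires by at least two. These excesses sum to at most $\Gamma/s_i$. Hence there are at most $\Gamma/(2s_i)$ crooked $i$-passes, and they contain at most $B\Gamma/s_i$ $i$-steps.

The values of $y_i$ along a straight pass, read from bottom to top, form a route. Call the pass *closed* if this route is closed, and *open* otherwise.

*Each level needs many open passes.* A *cell* consists of the $i$-junctions with a given epoch, block, position, tag $\tau_i$ and values $\theta_1,\dots,\theta_{i-1}$. Its junctions correspond to the classes of the gadget. There are $N_i=DU/s_{i-1}$ $i$-junctions in total. Along an $i$-pass, the block, the position, all tags and $\theta_1,\dots,\theta_{i-1}$ stay fixed. So a pass meets at most one cell of each epoch.

The *span* of an $i$-epoch runs from the arrival of its first element until just before the first arrival of the $i$-epoch $M$ places later. If there is no such epoch, it runs to the end. We identify the span with the part of the walk between the first and last outputs made in it. Spans of $i$-epochs with the same tag share no edges.

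If an $i$-pass lies within the span of an epoch and has its tag $\tau_{i+1}$, assign it to the matching cell of that epoch. Each pass is assigned at most once.

There are at most $CU/s_{i-1}$ straight $i$-passes, an average of at most $C|Y|/R$ per cell. So at least half of the cells receive at most $2C|Y|/R$. By Lemma 9(b), at least $\eta N_i/2$ junctions are visited by no closed pass assigned to their cell. We discard three kinds of these junctions.

1. Those not visited during their span. Their elements wait just before each of the next $M$ epochs begins. Summing the buffer constraint over these moments shows that there are at most $(\beta m/M)N_i\le\eta N_i/16$.
2. Those visited by a pass that contains an end of their span in its interior. This affects at most two cells per epoch. An epoch has at least $MQ$ cells, so there are at most $\eta N_i/16$.
3. Those visited by a crooked pass assigned to their cell. Such a pass visits at most one junction of the cell per $i$-step. So there are at most $B\Gamma/s_i\le\eta N_i/16$.

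At least $\eta N_i/4$ junctions remain, each visited by an open pass assigned to its cell. In every such pass, take the segment between its first and last visits to junctions of its cell. Let $F_i$ be the union of these segments. A straight pass visits at most one junction of its cell per height, so
$$\mu(F_i)\ge s_i\Big(\frac{\eta N_i}4-\frac{CN_i}D\Big)\ge\frac{\eta U}{16}.\tag{6}$$

*Different levels are nearly disjoint.* Fix $i<j$ and one segment of $F_i$. It is a concatenation of $j$-passes and avoids the root. Its ends belong to the same $i$-epoch, so they have the same $\theta_j$, say with $y_j=y^*$. We use strict convexity as in Behrend's construction [6].

At a vertex of the segment with height $bs_{j-1}$, the value $\theta_j$ is well defined. Put
$$\zeta=2z_j+(2b-1)u(y_j)\bmod Q.$$
For a $j$-pass with position $\pi$, this equals $2\pi-u(y_j)$ at the bottom of the block and $2\pi+u(y_j)$ at the top. Thus an upward straight pass from $y$ to $y'$ adds $u(y)+u(y')$. An idle pass adds zero. Any pass adds a vector with entries in $[-2,2]$.

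By symmetry, suppose that the segment rises by $n_0$ blocks. Then $\zeta$ changes by $2n_0u(y^*)$ modulo $Q$. Let $n_+$ count its upward straight $j$-passes, and let $n_-$ count its other non-idle $j$-passes. We have $n_+\le n_0+n_-$. We claim that the segment has at most $9n_-$ open $j$-passes.

If $n_-\ge n_0$, then $n_++n_-\le3n_-$ and the claim holds. Otherwise, the sum of the added vectors differs from $2n_0u(y^*)$ by less than $8n_0\le Q$ in each entry. So they are equal as integer vectors.

Take the inner product with $u(y^*)/\lambda$. Every pass contributes at most 2. An upward open pass contributes at most $3/2$, since one of its ends differs from $y^*$. If there are $n_1$ upward open passes, then
$$2n_0\le2n_++2n_--n_1/2\le2n_0+4n_--n_1/2.$$
Hence $n_1\le8n_-$, which proves the claim.

Now sum $n_-$ over the segments of $F_i$. Crooked passes contribute at most $\Gamma/(2s_j)$. Each remaining pass is a $(j-1)$-step against the direction of an enclosing $(i-1)$-step, and there are at most $\Gamma/(2s_{j-1})$ of those.

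The $\mu$-values of the straight $j$-passes exceed $s_{j-1}$ by at most $\Gamma$ in total. Since $F_j$ lies within open $j$-passes,
$$\mu(F_i\cap F_j)\le9(B+1)\Gamma/2+\Gamma\le10B\Gamma.\tag{7}$$

By (6), (7) and inclusion–exclusion over the $w$ levels,
$$CU\ge\mu\Big(\bigcup_iF_i\Big)\ge\frac{w\eta U}{16}-5w^2B\Gamma\ge2CU-\frac56CU.$$
This is a contradiction. ∎

*Proof of Theorem 2.* Take $\beta=\nu$. Lemmas 10 and 11 give a gap of $(C-1)/2$.

For (a), fix $C\ge2\rho+1$. The reduction is deterministic and polynomial, and $\beta\ge k^\epsilon$ for some $\epsilon>0$ depending only on $C$.

For (b), take $C=\lceil\log\log\nu\rceil$. The reduction is randomized and runs in time $2^{\mathrm{polylog}\,\nu}$. Hence $\log\log(nk\gamma)=O(C)$, and $\beta\ge2^{(\log k)^\epsilon}$ for an absolute constant $\epsilon>0$. ∎
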